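# A Simple 2/3 Approximation for the Asymmetric Maximum TSP from Two Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewenstein and Sviridenko proved that the heaviest tour in a complete directed graph with nonnegative weights can be approximated within a factor of $\frac58$ in polynomial time.

We give an elementary proof of their theorem, with the stronger (and known) factor $\frac23$. The algorithm is deterministic. It solves two assignment problems and then greedily colors a set of edges with three colors. It needs no linear program, no half-edges and no matching in non-bipartite graphs, and it gives 2-cycles no special treatment.

## 1 Introduction

**Problem Formulation** An instance of the asymmetric maximum travelling salesman problem, Max TSP, is a complete directed graph $G$ on a set $V$ of $n\ge2$ vertices, with rational weights $w_{uv}\ge0$. The goal is a Hamiltonian cycle, or *tour*, of largest weight. We write $opt$ for an optimal tour. A $\rho$ approximation algorithm runs in polynomial time and always returns a tour of weight at least $\rho\cdot w(opt)$.

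**Motivation** If the vertices are strings and the weights are their overlaps, a heavy Hamiltonian path describes a good way to merge the strings. For this reason Max TSP serves as a subroutine for the maximal compression and shortest superstring problems [7, 8].

**Previous Results** Fisher, Nemhauser and Wolsey [4] obtained the factor $\frac12$. It was raised to $\frac{38}{63}$ by Kosaraju, Park and Stein [7], to $\frac8{13}$ by Bläser [1], and to $\frac58$ by Lewenstein and Sviridenko [8]. Kaplan, Lewenstein, Shafrir and Sviridenko [6] reached $\frac23$. Both [8] and [6] round a linear program. A preprint of Paluch [9] presents a much longer argument for $\frac7{10}$.

The simplest earlier proof we know of any factor of at least $\frac58$ is the $\frac23$ approximation of Paluch, Elbassioni and van Zuylen [10]. They forbid 2-cycles in a cycle cover at the price of admitting *half-edges*. They compute this relaxed cover as a maximum weight perfect matching in a non-bipartite graph with a gadget for every pair of vertices. They then extract three collections of paths by a case analysis of its components.

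**Our results** We prove that a tour of weight at least $\frac23w(opt)$, and hence at least $\frac58w(opt)$, can be found deterministically with $O(n^3)$ arithmetic operations. The contribution is the proof, since the factor is that of [6, 10]. The proof in [10] is also short, and ours simplifies it in three respects.

1. The only result we quote is that the assignment problem is solvable, which the factor $\frac12$ algorithm of [4] already requires. Weighted matching in general graphs is not needed.
2. We work with ordinary cycle covers on fewer than $2n$ vertices, in place of half-edges and $\Theta(n^2)$ gadgets.
3. One greedy coloring and one exchange of edges produce the paths, with no classification of components.

Several ingredients have precedents in unweighted problems. Papadimitriou and Yannakakis [11] followed a cycle cover with a bipartite matching that links its cycles. Bläser and Siebert [2] used that approach to obtain $\frac23$ for directed graphs with weights 0 and 1. Closest to our construction is a path partition algorithm of Chen et al. [3, Section 2.2]. It uses auxiliary vertices to select edges touching as many 2-cycles of a cover as possible, and then discards the redundant ones. Our coloring lemma is a small relative of Gupta's results on partitioning a multigraph into edge covers [5]. What we add is an edge cost that makes this approach work for arbitrary nonnegative weights: the cost of an optimal tour pays for touching every cycle three times.

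## 2 Algorithm and Analysis

We add a loop of weight 0 at every vertex of $G$. An edge $(u,v)$ has *tail* $u$ and *head* $v$. The weight or cost of a set of edges is the sum over its members.

A *partial cover* is a set of edges with distinct tails and distinct heads. It is a *cycle cover* if every vertex is both a tail and a head. A loop counts as a cycle. The cycle covers of a directed graph are the perfect matchings between a set of tails and a set of heads, so the following standard fact applies [12, Chapter 17].

**Fact (Assignment problem)** *If a directed graph on $k$ vertices with rational edge weights has a cycle cover, then one of maximum weight, or of minimum weight, can be found in polynomial time with $O(k^3)$ arithmetic operations.*

Fix a maximum weight cycle cover $C$ of $G$. Every partial cover of $G$ extends to a cycle cover by pairing the unused tails with the unused heads. Hence every partial cover, and in particular $opt$, weighs at most $w(C)$. If $C$ is a single cycle it is an optimal tour, so we assume in the lemmas that it has at least two cycles.

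The letter $Z$ always denotes a cycle of $C$. It has $|Z|$ vertices, and $e_Z$ is a lightest edge on it. An edge *touches* $Z$ if it has an endpoint on $Z$. An edge is *crossing* if its endpoints lie on different cycles of $C$. Such an edge *leaves* the cycle of its tail and *enters* the cycle of its head.

### 2.1 Generic Algorithm and the Cost of an Edge

As in [4] and its successors, we turn $C$ into vertex-disjoint paths and join the paths into a tour. In [4] each cycle $Z$ is opened on its own, by deleting $e_Z$. We may also open two cycles at once, by inserting a crossing edge and deleting the two edges of $C$ that are in its way.

Let $out(u)$ be the edge of $C$ with tail $u$, and $in(v)$ the edge of $C$ with head $v$. Define the *cost* of any edge $(u,v)$ of $G$ by

$$c(u,v)=w(out(u))+w(in(v))-w_{uv}.$$

For a crossing edge this is the weight lost by inserting it. For an edge $e\in C$ we have $c(e)=w(e)$, the weight lost by deleting it. A tour uses every vertex once as a tail and once as a head, so

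$$c(opt)=2w(C)-w(opt).\tag{1}$$

Our aim is to open all the cycles at one third of this cost.

**Lemma 1 (Exchange Lemma)**

1. *Every edge has nonnegative cost.*
2. *If $|Z|\ge2$ and $Q$ is a simple path whose vertices are exactly those of $Z$, then $c(Q)\ge w(e_Z)$.*

**Proof:** For any partial cover $Q$, let $A=\{out(u):(u,v)\in Q\}$ and $B=\{in(v):(u,v)\in Q\}$. Replacing $A\cup B$ by $Q$ in $C$ gives a partial cover, so $w(Q)\le w(A\cup B)$. Therefore

$$c(Q)=w(A)+w(B)-w(Q)\ge w(A\cap B).$$

Taking $Q$ to be a single edge proves part 1.

For part 2, let $a$ be the first vertex of the path $Q$. Then $out(a)\in A$. The head of $out(a)$ is a vertex of $Z$ other than $a$, and hence the head of an edge of $Q$. So $out(a)\in B$ as well, and $c(Q)\ge w(out(a))\ge w(e_Z)$. □

### 2.2 A Second Cycle Cover and Algorithm Outline

A tour has at most $|Z|-1$ edges with both endpoints on $Z$. We build this restriction into a directed graph $G'$. Its vertices are those of $V$ together with $|Z|-1$ *spare* vertices for each $Z$. If $Z$ has any spares, one of them is *marked*. The edges of $G'$ are:

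- the crossing edges of $G$, with their costs $c$;
- both edges between each vertex of $Z$ and each spare of $Z$, for every $Z$;
- a loop at each spare.

An edge from a vertex of $Z$ to the marked spare of $Z$ costs $w(e_Z)$. All other edges incident with spares cost 0.

<u>TWO-COVER ALGORITHM</u>

**Step 1.** Compute a maximum weight cycle cover $C$ of $G$. If it is a tour, return it.

**Step 2.** Compute a minimum cost cycle cover $K$ of $G'$.

**Step 3.** Let $L$ consist of the crossing edges of $K$, together with $e_Z$ for every $Z$ that is left by exactly one of them.

**Step 4.** Partition $L$ into three sets, each touching every cycle of $C$.

**Step 5.** In the cheapest of the three, choose an inclusion-minimal subset $N$ that still touches every cycle of $C$.

**Step 6.** Delete $out(u)$ and $in(v)$ from $C$ for all $(u,v)\in N$, and insert the crossing edges of $N$. Call the result $P$.

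**Step 7.** Join the paths of $P$, including isolated vertices, into a tour.

**Lemma 2** *The cover $K$ exists, and the set $L$ has the following properties.*

1. *Every $Z$ is entered by a crossing edge of $L$, and at least two edges of $L$ have their tail on $Z$.*
2. $c(L)\le c(opt)$.

**Proof:** We first turn $opt$ into a cycle cover of $G'$. Keep its crossing edges. For each $Z$, let $Q_Z$ be the set of edges of $opt$ with both endpoints on $Z$. Since $Z$ does not contain all vertices, $Q_Z$ consists of disjoint paths and has at most $|Z|-1$ edges. Subdivide these edges with distinct spares of $Z$, using the marked spare only if all spares are needed. Cover the unused spares by their loops.

If the marked spare of $Z$ is used, then $Q_Z$ is a single path through all of $Z$, and its subdivision costs $w(e_Z)$. Otherwise the subdivision costs 0. By Lemma 1 it costs at most $c(Q_Z)$ either way. Hence $K$ exists and $c(K)\le c(opt)$.

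Now consider $K$. At most $|Z|-1$ vertices of $Z$ are preceded by a spare, so some crossing edge of $K$ enters $Z$. In the same way, some crossing edge of $K$ leaves $Z$. If only one leaves, Step 3 supplies $e_Z$ as a second edge with tail on $Z$. This proves part 1.

If only one crossing edge leaves $Z$, then every spare of $Z$ follows a vertex of $Z$ in $K$. So $K$ pays $w(e_Z)=c(e_Z)$ on the edge into the marked spare. (If $Z$ has no spares, it is a loop and $c(e_Z)=0$.) Thus $c(L)\le c(K)\le c(opt)$. □

### 2.3 Transformation into Vertex-Disjoint Paths

#### 2.3.1 Splitting $L$ into three sets

Contract every cycle of $C$ to a node. Then $L$ becomes a directed multigraph, in which the edges $e_Z$ are loops. By part 1 of Lemma 2 the next lemma applies to it, and the color classes are the sets required in Step 4. We say that a node *sees* a color if an edge incident with it has that color.

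**Lemma 3 (Coloring Lemma)** *Suppose that every node of a finite directed multigraph is the head of a non-loop edge and the tail of at least two edges, loops included. Then the edges can be colored with three colors so that every node sees all three.*

**Proof:** While there are uncolored edges, apply rule (a) if possible, and rule (b) otherwise.

(a) Take an uncolored edge whose tail already sees a color. Give it a color that its tail does not yet see, or any color if the tail sees all three.

(b) Take a simple directed cycle of length at least two whose nodes see no color. Color its edges so that consecutive edges differ. Three colors suffice for this.

We check that (b) is possible when (a) is not. In that case the tail of every uncolored edge lies in the set $U$ of nodes that see no color, so $U$ is nonempty. An edge with head in $U$ is uncolored, so its tail is in $U$ too. Walking backwards from a node of $U$ along non-loop edges therefore stays in $U$ and closes the required cycle.

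Every node receives its first color from an incoming non-loop edge, if in rule (b) we count the incoming edge first. After that, each of its outgoing edges brings it a new color until it sees all three. There are at least two outgoing edges, so this does happen. □

#### 2.3.2 Opening the cycles

**Lemma 4** *The set $P$ is a collection of vertex-disjoint paths, and $w(P)\ge w(C)-c(N)$.*

**Proof:** Applying Step 6 for a single edge $e\in N$ would lower the weight by exactly $c(e)$. When it is applied for all of $N$, an edge of $C$ may be charged several times but is deleted only once. Since weights are nonnegative, $w(P)\ge w(C)-c(N)$.

The inserted edges belong to $K$, so they have distinct tails and distinct heads. Every edge of $C$ with the same tail or the same head as an inserted edge has been deleted. Hence $P$ is a partial cover, and it remains to exclude cycles.

Every cycle of $C$ is touched by $N$ and so has lost an edge. A cycle in $P$ must therefore contain a crossing edge $e\in N$, say from $Z$ to $Z'$. Being closed, it also contains a crossing edge that enters $Z$ and a crossing edge that leaves $Z'$. These belong to $N$, and neither is $e$. Then $N\setminus\{e\}$ still touches every cycle of $C$, contrary to the minimality of $N$. □

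### 2.4 Putting it all together

**Theorem 1** *For every complete directed graph with $n\ge2$ vertices and nonnegative weights, the algorithm returns a tour of weight at least*

$$\frac{w(C)+w(opt)}3\;\ge\;\frac23\,w(opt)\;\ge\;\frac58\,w(opt).$$

**Proof:** If the algorithm stops in Step 1, it returns a tour of weight $w(C)=w(opt)$. Otherwise, the cheapest of the three sets in Step 4 costs at most $c(L)/3$. Costs are nonnegative by Lemma 1, so $c(N)\le c(L)/3$ as well. Lemma 4, Lemma 2 and equation (1) now give

$$w(P)\;\ge\;w(C)-\frac{c(opt)}3\;=\;w(C)-\frac{2w(C)-w(opt)}3\;=\;\frac{w(C)+w(opt)}3 .$$

Step 7 adds only edges of nonnegative weight, and $w(C)\ge w(opt)$. □

## 3 Polynomial time implementation

Steps 1 and 2 are assignment problems on $n$ and on fewer than $2n$ vertices, respectively. The costs in Step 2 are sums and differences of at most three input weights.

The set $L$ has at most $2n$ edges. Step 4 therefore applies the rules of Lemma 3 at most $2n$ times, and each application takes $O(n)$ operations. Step 5 scans the chosen set once, dropping an edge whenever the remaining edges still touch every cycle. Steps 3 to 7 thus take $O(n^2)$ operations in all.

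The whole algorithm is deterministic, runs in polynomial time, and uses $O(n^3)$ arithmetic operations. Together with Theorem 1, this proves the theorem of [8] for even and odd $n$ alike.

## 4 Conclusion

Two assignment problems suffice for a $\frac23$ approximation of Max TSP with nonnegative weights. The factor comes from the three colors of Lemma 3. A fourth color is not available in general, because a cycle that $K$ enters and leaves only once is touched by just three edges of $L$. We leave open whether a different second assignment problem gives a better factor with a comparably short proof.
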